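\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\otimes}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\one}{\mathbf 1}

\title{\Large\textbf{Quantum Coherence Distillation and Incoherent\\
Randomness Extraction beyond the Second Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayashi, Fang and Wang expanded the coherence distillable from $n$ copies of a finite-dimensional state, at fixed error, with a remainder $O(\log n)$. We sharpen their theorem in three steps. First, for every state the remainder is $\frac\kappa2\log n+O(1)$, where $\kappa=0$ if the conditional states of the purifying system commute with their average, and $\kappa=1$ otherwise. This holds for the operation classes MIO, DIO, IO and DIIO, for randomness extraction with or without assistance, and for assisted distillation under QIP. Second, for every coherent full-rank state the four unassisted classes distill the same amount up to $O(n^{-1/4})$. Third, if the state also satisfies a noncommutativity condition and a nonlattice condition, as almost every state in dimension at least three does, this amount equals the hypothesis testing relative entropy minus an explicit constant, up to $o(1)$.
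\end{abstract}

\section{Introduction}

Distillation turns many copies of a noisy state into standard units of a resource. At fixed error, the optimal yield is described by an expansion in the number $n$ of copies. The terms of order $n$ and $\sqrt n$ reflect the law of large numbers and the central limit theorem, and many different protocols share them. The later terms depend on the structure of the source and can depend on the allowed operations. They must be controlled before one can say that two classes of operations produce the same number of bits.

\paragraph{Unassisted coherence distillation and randomness extraction}
Winter and Yang found the asymptotic rate of coherence distillation~\cite{WY16}, and one-shot bounds followed in~\cite{RFWA18,ZLY19}. Hayashi, Fang and Wang~\cite{HFW20} identified the task with a form of randomness extraction. For $\cO\in\{\mathrm{MIO},\mathrm{DIO},\mathrm{IO},\mathrm{DIIO}\}$ they proved
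\begin{equation}\label{eq:HFW}
C^\ve_{d,\cO}(\rho^{\ox n})=\ell^\ve_\cO(\rho^{\ox n})=nD+\sqrt{nV}\,\Phi^{-1}(\ve^2)+O(\log n),
\end{equation}
where $D$ and $V$ are the relative entropy and its variance between $\rho$ and the dephased state $\Delta(\rho)$. The remainder allows the output dimensions of the four classes to differ by polynomial factors. They asked whether incoherent operations improve on plain hashing at third or higher order. Later work has treated error exponents~\cite{LLF26} and second order expansions for other security criteria~\cite{RT26,BCT26}. We know of no published expansion that refines~\eqref{eq:HFW} for general states.

The closest progress concerns binary hypothesis testing. For $V>0$ its third order term is $\frac12\log n$, by the converse of Cheng and Liu~\cite{CL26} and the achievability theorem of Grootveld and Wilde~\cite{GW26}. This bounds the remainder in~\eqref{eq:HFW} from above. Distillation demands two further things. Every diagonal entry of the test must be small, and for IO the test must be realized by incoherent Kraus operators. We show that for generic states in dimension at least three, the first demand costs an explicit constant and the cost of the second tends to zero.

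A dichotomy between $0$ and $\frac12\log n$ is known for symmetric classical channels~\cite{AW14} and for entanglement-assisted coding over a class of covariant channels~\cite[Theorem 10.1]{EA26}. Gaussian constants similar to ours occur in Moulin's bounds for classical codes~\cite{Mou17}.

\paragraph{Assisted coherence distillation and randomness extraction}
The expansion~\eqref{eq:HFW} was also proved in~\cite{HFW20} for bipartite states, for assisted extraction and for assisted distillation under QIP. Our third order theorem covers these tasks too. It cannot be extended to distillation under the smaller bipartite classes (Remark~\ref{rem:ppt}).

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llc@{}}\toprule
\textbf{States} & \textbf{Characterization} & \textbf{Reference}\\\midrule
all, assisted or unassisted & $nD+\sqrt{nV}\,\Phi^{-1}(\ve^2)+\frac\kappa2\log n+O(1)$ & Theorem~\ref{thm:third}\\
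coherent and full rank, unassisted & $C^\ve_{d,\mathrm{MIO}}-C^\ve_{d,\mathrm{DIIO}}=O(n^{-1/4})$ & Theorem~\ref{thm:equiv}\\
also noncommuting and nonlattice & $C^\ve_{d,\cO}=D_H^{\ve^2}(\rho^{\ox n}\|\Delta(\rho)^{\ox n})-c_\ve(\rho)+o(1)$ & Theorem~\ref{thm:const}\\\bottomrule
\end{tabular}
\caption{Results for $n$ copies and fixed error $\ve\in(0,1)$.}
\end{table}

\paragraph{Outline and main contributions}
\begin{itemize}
\item Section~\ref{sec:third} determines the third order term for every state. Two-universal hashing attains it, so incoherent operations give no advantage at that order.
\item Section~\ref{sec:equiv} constructs, for full-rank states, a DIIO protocol whose loss against the optimal MIO protocol vanishes.
\item Section~\ref{sec:const} computes, for generic states, the limiting gap between the distillable coherence and the hypothesis testing converse of~\cite{HFW20}.
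\item Section~\ref{sec:spectral} proves the spectral estimates used in Sections~\ref{sec:third} and~\ref{sec:const}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Spaces are finite-dimensional and logarithms are natural. A \emph{test} is an operator $0\le E\le1$. Braces such as $\{X\ge Y\}$ denote spectral projectors of commuting operators. Negative powers are taken on the support, and $\circ$ is the entrywise product. We write $\varphi_v$ for the centered normal density of variance $v$, and $\Phi$ for the standard normal distribution function. Positive constants $C,c$ may change from line to line. They do not depend on $n$, on thresholds or on the output dimension. Finally,
\[
D_H^{\ve}(\rho\|\sigma)=-\log\min\{\tr\sigma W: 0\le W\le 1,\ \tr\rho W\ge1-\ve\}.
\]

Let $\rho$ be a state on $AB$; in the unassisted setting $A$ is trivial. Put $P_b=1_A\ox\ket b\bra b$, $\Delta(X)=\sum_bP_bXP_b$ and $\sigma=\Delta(\rho)$. We restrict to the support of $\sigma$, which is invariant under every $P_b$, so that $\sigma>0$. Write $\rho_n=\rho^{\ox n}$ and $\sigma_n=\sigma^{\ox n}$. On $n$ copies, $b$ denotes a string.

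Let $\Pi_r$ and $\Sigma_s$ be the spectral projectors of $\rho$ and $\sigma$. The Nussbaum--Szko\l a variable~\cite{NS09} is $Z=\log r-\log s$, where $(r,s)$ has law $r\tr\Pi_r\Sigma_s$. Its mean is $D=D(\rho\|\sigma)$ and its variance is $V=V(\rho\|\sigma)$. Let $Z_n$ be the sum of $n$ independent copies. If $V>0$, the Berry--Esseen theorem gives, for all $x$,
\begin{equation}\label{eq:BE}
\Big|\Pr(Z_n<x)-\Phi\Big(\frac{x-nD}{\sqrt{nV}}\Big)\Big|\le\frac C{\sqrt n},\qquad
\Pr(|Z_n-x|\le1)\le\frac C{\sqrt n}.
\end{equation}

When $B$ is measured with outcome $b$, the purifying system is left, up to transposition, in the subnormalized state $\rho^{(b)}=\rho^{1/2}P_b\rho^{1/2}$. These operators sum to $\rho$.

\begin{definition}
The state $\rho$ is \emph{singular} if it commutes with every $\rho^{(b)}$. Equivalently, $\Pi_rP_b\Pi_{r'}=0$ for all $b$ and all distinct nonzero eigenvalues $r,r'$. We set $\kappa=0$ if $\rho$ is singular and $\kappa=1$ otherwise.
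\end{definition}

Pure states are singular. A full-rank state is singular only if $\rho=\sigma$.

We need a substitute for $\log\rho_n$ that commutes with $\sigma_n$. Call a Hermitian operator $L$ with integer spectrum a \emph{scale operator} if
\[
[L,\rho_n]=[L,\sigma_n]=0,\qquad \rho_n\le e^L,\qquad \tr\rho_n^{1/2}e^{L/2}\le C .
\]
The square root is operator monotone. Hence every $0\le\omega\le\rho_n$ that commutes with $L$ satisfies
\begin{equation}\label{eq:tight}
\tr\omega\{\omega\le e^{L-j}\}\le e^{-j/2}\tr\omega^{1/2}e^{L/2}\le Ce^{-j/2}.
\end{equation}
The next three lemmas are proved in Section~\ref{sec:spectral}.

\begin{lemma}\label{lem:scale}
A scale operator exists for every $n$. We use the first of the following choices that applies.
\begin{enumerate}
\item[(a)] If $\rho$ is singular, there is $\hat\rho>0$ commuting with $\rho$, $\sigma$ and all $P_b$, with $\hat\rho\rho=\rho^2$. Take $L=\lceil\log\hat\rho^{\ox n}\rceil$.
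\item[(b)] If $[\rho,\sigma]=0$, take $L=\lceil\log\rho_n\rceil$, extended by zero on the kernel.
\item[(c)] In general, $L$ can be taken constant on each Schur--Weyl block.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:decay}
There are $c>0$ and $u_0\in(0,1]$ such that, for $|u|\le u_0$,
\begin{align}
\|\rho^{1/2}\sigma^{iu}\rho^{1/2}\|_1&\le e^{-cu^2}&&\text{if }[\rho,\sigma]\ne0,\label{eq:dec1}\\
\|\sigma^{-1/4}\Delta(\rho^{1+iu})\sigma^{-1/4}\|_2&\le e^{-cu^2}&&\text{if }\kappa=1.\label{eq:dec2}
\end{align}
\end{lemma}

Fix a multiple $\chi(y)$ of $(\sin(u_0y/4)/y)^4$ with $\chi\ge1$ on $[-1,1]$. Then $\chi(y)=\int_{-u_0}^{u_0}\hat\chi(u)e^{iuy}du$ with $\hat\chi$ bounded. Given a scale operator, define
\[
H=L-\log\sigma_n,\qquad
\mu(y)=\rho_n^{1/2}\{y\le H<y+1\}\rho_n^{1/2},\qquad
\omega(y)=\rho_n^{1/2}\{H\ge y\}\rho_n^{1/2}.
\]

\begin{lemma}[Window bound]\label{lem:window}
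If $[\rho,\sigma]\ne0$, then for every scale operator, every real $y$ and every test $E$,
\[
\tr E\mu(y)\le Cn^{-1/2}\big(\tr E\omega(y)\big)^{1/3}.
\]
In particular $\tr\mu(y)\le Cn^{-1/2}$.
\end{lemma}

\section{Coherence distillation and randomness extraction to third order}\label{sec:third}

\subsection{Framework of the two tasks}

We follow~\cite{HFW20}. A channel is in MIO if it preserves diagonal states, and in DIO if it commutes with $\Delta$. It is in IO if it has Kraus operators with at most one nonzero entry per column, and $\mathrm{DIIO}=\mathrm{DIO}\cap\mathrm{IO}$. The letter $\cO$ denotes one of these four classes. A bipartite channel is in QIP if it preserves the set of states fixed by $\Delta$. The letter $\cF$ denotes QIP or one of its subclasses LICC, LQICC, SI and SQI. About these subclasses we use only that they contain the identity and have product Kraus operators.

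The distillable coherence $C^\ve_d$ is the largest $\log M$ such that a free operation brings Bob's system within purified distance $\ve$ of the maximally coherent state $\Psi_M$. In extraction, a free operation is followed by a measurement of Bob's system and a hash function with $M$ values. The quantity $\ell^\ve$ is the largest $\log M$ for which the result is within purified distance $\ve$ of the product of a uniform key and some state of the adversary. She holds the purification and the environment of the operation. We write $\ell^\ve_{\rm id}$ when the operation is the identity. The exact one-shot relations of~\cite{HFW20} state that
\[
C^\ve_{d,\cO}=\ell^\ve_\cO,\qquad C^\ve_{d,\mathrm{QIP}}=\ell^\ve_{\mathrm{QIP}}.
\]

For real $M\ge1$, consider the program of~\cite{RFWA18},
\begin{equation}\label{eq:sdp}
F_n(M)=\max\{\tr\rho_nW: 0\le W\le1,\ \Delta(W)\le1/M\},
\end{equation}
and let $M_*$ be the largest $M$ with $F_n(M)\ge1-\ve^2$. If $\Lambda$ is in MIO or QIP, then $W=\Lambda^\dagger(1\ox\Psi_M)$ has expectation $1/M$ in every state fixed by $\Delta$, so it is feasible. Thus, for the state $\rho_n$,
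\begin{equation}\label{eq:sandwich}
\ell^\ve_{\rm id}\le\ell^\ve_\cO=C^\ve_{d,\cO}\le\log M_*,\qquad
\ell^\ve_{\rm id}\le\ell^\ve_\cF\le C^\ve_{d,\mathrm{QIP}}\le\log M_*.
\end{equation}

For a function $f$ with $M$ values put $P^f_l=\sum_{f(b)=l}P_b$. For an operator $\xi$ define
\begin{equation}\label{eq:Ff}
F_f(\xi)=\max_{\text{states }\omega}\frac1M\Big(\sum_l\|P^f_l\xi\omega^{1/2}\|_1\Big)^2
=\max\{\tr W\xi\xi^\dagger: W\ge0,\ P^f_lWP^f_l\le1/M\ \ \forall l\}.
\end{equation}
The equality is a form of min--max entropy duality~\cite{KRS09}. To check it, write the sum of trace norms as $\max|\tr Y^\dagger\xi\omega^{1/2}|$ over $Y$ with all $\|P^f_lY\|\le1$. By the polar decomposition, the joint maximum over $Y$ and $\omega$ is $\max_Y\|Y^\dagger\xi\|_2$. Now put $W=YY^\dagger/M$.

By the first expression in~\eqref{eq:Ff}, hashing with $f$ has squared error $1-F_f(\rho_n^{1/2})$. We call the operators $W$ in the second expression \emph{$f$-tests}. By the pinching inequality they are feasible in~\eqref{eq:sdp}.

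\subsection{Third order analysis}

\begin{theorem}[Third order expansion]\label{thm:third}
For every state $\rho$ and every $\ve\in(0,1)$, each quantity in~\eqref{eq:sandwich} equals
\[
nD+\sqrt{nV}\,\Phi^{-1}(\ve^2)+\frac\kappa2\log n+O(1).
\]
\end{theorem}

\begin{remark}\label{rem:ppt}
For $\cF\ne\mathrm{QIP}$, the quantity $C^\ve_{d,\cF}$ can differ from these already at first order. Take $\rho=(1+\mathrm{SWAP})/6$ on two qubits. Its partial transpose $\rho^\Gamma$ on $B$ is a state with the same $\sigma$. A protocol with product Kraus operators gives separable operators $W$ and $1-W$. So $W^\Gamma$ is feasible in~\eqref{eq:sdp} for $\rho^\Gamma$, with the same value. The rate is therefore at most $D(\rho^\Gamma\|\sigma)=\frac12\log3-\frac23\log2$, which is less than $D(\rho\|\sigma)=\frac13\log2$.
\end{remark}

The theorem rests on an estimate that is uniform in $M$. A random function $f$ is \emph{two-universal} if $\Pr(f(b)=f(b'))\le1/M$ whenever $b\ne b'$.

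\begin{proposition}\label{prop:uniform}
Let $V>0$, let $f$ be two-universal with $M$ values, and put $x=\log M-\frac\kappa2\log n$. Then
\[
\Pr(Z_n\ge x)-\frac C{\sqrt n}\le\E F_f(\rho_n^{1/2})\le F_n(M)\le\Pr(Z_n\ge x)+\frac C{\sqrt n}.
\]
\end{proposition}

By monotonicity and~\eqref{eq:BE}, the bounds on $F_n(M)$ extend to real $M\ge1$. The lower bound uses a variant of the leftover hash lemma~\cite{Ren05}.

\begin{lemma}\label{lem:hash}
Let $\omega=\xi^\dagger\xi$ and let $\tilde\xi$ vanish on $\ker\omega$. For two-universal $f$,
\[
\|\xi\|_2^2-\E F_f(\xi)\le8\|\xi-\tilde\xi\|_2^2+4M\|\Delta(\tilde\xi\omega^{-1/2}\tilde\xi^\dagger)\|_2^2 .
\]
\end{lemma}
\begin{proof}
Put $e_f(\xi)=(\|\xi\|_2^2-F_f(\xi))^{1/2}$. This is the minimum of $\|(1-W)^{1/2}\xi\|_2$ over $f$-tests, so it is $1$-Lipschitz in $\xi$. Let $d$ be the Bures metric, $d(S,Y)^2=\tr S+\tr Y-2a$ with $a=\|S^{1/2}Y^{1/2}\|_1$. For $S$ supported within $Y$ put $q=\|Y^{-1/4}SY^{-1/4}\|_2^2$. The sandwiched R\'enyi divergence of order $1/2$ is at most that of order $2$~\cite{MDS13}, which says $(\tr S)^3\le a^2q$. Hence $q+2a\ge3\tr S$, that is,
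\begin{equation}\label{eq:bures}
d(S,Y)\le\|Y^{-1/4}(S-Y)Y^{-1/4}\|_2 .
\end{equation}

Take $N=(\xi-\tilde\xi)^\dagger(\xi-\tilde\xi)$, $Y=\tilde\xi^\dagger\tilde\xi+N$ and $S_l=M\tilde\xi^\dagger P^f_l\tilde\xi$. Then $Y\ge\omega/2$, and $Y$ has the same support as $\omega$. Inserting the state $Y/\tr Y$ in~\eqref{eq:Ff} gives $e_f(\tilde\xi)^2\le M^{-1}\sum_ld(S_l,Y)^2$. We also have $d(S_l,S_l+N)^2\le\tr N$. The triangle inequality and~\eqref{eq:bures} now give $e_f(\xi)\le2\|\xi-\tilde\xi\|_2+\sqrt{q_f}$, where
\[
q_f=M\sum_l\Big\|\sum_{f(b)=l}G_b\Big\|_2^2-\Big\|\sum_bG_b\Big\|_2^2,\qquad
G_b=Y^{-1/4}\tilde\xi^\dagger P_b\tilde\xi Y^{-1/4}\ge0 .
\]
By two-universality, $\E q_f\le M\sum_b\|G_b\|_2^2=M\|\Delta(\tilde\xi Y^{-1/2}\tilde\xi^\dagger)\|_2^2$. Finally, $Y^{-1/2}\le\sqrt2\,\omega^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
\emph{Converse.} Let $\tau=\Delta(\tau)\ge0$, and let $(r_i,u_i)$ and $(t_j,v_j)$ be eigensystems of $\rho_n$ and $\tau$. For $W$ feasible in~\eqref{eq:sdp},
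\[
\tr\rho_n(1-W)+\tr\tau W\ge\sum_{i,j}\Big(r_i|\bra{v_j}(1-W)\ket{u_i}|^2+t_j|\bra{v_j}W\ket{u_i}|^2\Big)
\ge\sum_{r_i>0,\,j}\frac{r_it_j}{r_i+t_j}|\langle v_j|u_i\rangle|^2 .
\]
This is the harmonic mean form of the Nussbaum--Szko\l a bound~\cite{CL26}. It implies
\begin{equation}\label{eq:conv}
F_n(M)\le\sum_{r_i>0,\,j}\frac{r_i|\langle v_j|u_i\rangle|^2}{1+t_j/r_i}+\frac{\tr\tau}M .
\end{equation}
If $\kappa=1$, take $\tau=e^x\sigma_n$. The right side is then $\E(1+e^{x-Z_n})^{-1}+n^{-1/2}$. If $\kappa=0$, put $\hat H=\log\hat\rho^{\ox n}-\log\sigma_n$ and take $\tau=e^{(x+\hat H)/2}\{\hat H<x\}\sigma_n$. Choose eigenbases that also diagonalize $\hat\rho^{\ox n}$, with the $v_j$ eigenvectors of $\sigma_n$. Then $\hat H$ takes the value $Z_n$ on each contributing pair. Functions of $\hat H$ are fixed by $\Delta$, so they have the same expectation in $\sigma_n$ and $\rho_n$. Thus~\eqref{eq:conv} is at most
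\[
\Pr(Z_n\ge x)+2\,\E\big[e^{(Z_n-x)/2};\,Z_n<x\big].
\]
In both cases, summing~\eqref{eq:BE} over unit intervals gives the upper bound.

\smallskip\noindent\emph{Achievability, step 1: a cutoff.} Let $T=\{H\ge x\}$, $\xi=T\rho_n^{1/2}$ and $\omega=\xi^\dagger\xi=\omega(x)$. On each eigenspace of $L$ we have $\log\rho_n\le L$, so $\|\xi\|_2^2\ge\Pr(Z_n\ge x)$. We claim that
\begin{equation}\label{eq:cross}
F_f(\rho_n^{1/2})\ge F_f(\xi)-Cn^{-1/2}.
\end{equation}
Let $W$ be an $f$-test. If $\kappa=0$, then $T$ commutes with every $P_b$. So $TWT$ is also an $f$-test, and~\eqref{eq:cross} follows. If $\kappa=1$, it suffices to bound the cross term $\tr WT\rho_n(1-T)$. It vanishes when $[\rho,\sigma]=0$. Otherwise Cauchy--Schwarz, the bound $\rho_n^2\le e^L\rho_n$ and Lemma~\ref{lem:window} give
\[
|\tr WT\rho_n(1-T)|^2\le\tr\sigma_nW\cdot\tr\rho_n^2(1-T)\sigma_n^{-1}
\le\frac1M\tr\rho_ne^H\{H<x\}\le\frac{Ce^x}{M\sqrt n}=\frac Cn .
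\]

\smallskip\noindent\emph{Step 2: removing small eigenvalues near the cutoff.} For integers $m\ge0$ let
\[
T_m=\{x+m\le H<x+m+1\},\quad G_m=\{\rho_n\ge e^{L-1-m/2}\},\quad E_m=\{\omega\ge e^{L-1-m/2}\}.
\]
Put $\xi_m=T_m\rho_n^{1/2}G_mE_m$ and $\tilde\xi=\sum_m\xi_m$. If $[\rho,\sigma]=0$, then $\tilde\xi=\xi$ by our choice of $L$. Otherwise, use the orthogonality of the $T_m$, then Lemma~\ref{lem:window} with $\omega(x+m)\le\omega\le\rho_n$, and then~\eqref{eq:tight}:
\begin{equation}\label{eq:approx}
\|\xi-\tilde\xi\|_2^2\le2\sum_m\tr\big[(1-E_m)+(1-G_m)\big]\mu(x+m)\le\frac C{\sqrt n}\sum_me^{-m/12}.
\end{equation}

\smallskip\noindent\emph{Step 3: the collision term.} For integers $k,j$ put $Q_k=\{k-1<x+\log\sigma_n\le k\}$, $R_k=\{e^{k-1}\le\rho_n\le e^k\}$ and
\[
\Xi_j=\sum_ke^{-k/2}Q_k\Delta(\rho_nR_{k+j})Q_k .
\]
On the eigenspace $L=k+m$ the projector $T_m$ equals $Q_k$, and $G_m\le\sum_{j=0}^mR_{k+j}$. Moreover $E_m\omega^{-1/2}E_m\le e^{1/2+m/4-L/2}$. Since $Q_k$ commutes with every $P_b$, these facts give
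\begin{equation}\label{eq:layer}
\Delta(\xi_m\omega^{-1/2}\xi_m^\dagger)\le e^{1/2-m/4}\sum_{j=0}^m\Xi_j .
\end{equation}
On the range of $Q_k$ we have $e^{-k}\le e^{-x}\sigma_n^{-1}$. So $\|\Xi_j\|_2^2\le e^{-x}a_j^2$, where
\[
a_j=\Big\|\sum_kQ_k\sigma_n^{-1/4}\Delta(\rho_nR_{k+j})\sigma_n^{-1/4}Q_k\Big\|_2 .
\]
Any $0\le X\le\sigma_n$ satisfies $\|\sigma_n^{-1/4}X\sigma_n^{-1/4}\|_2^2\le\tr X$. Therefore
\[
a_j^2\le\sum_k\tr Q_k\rho_nR_{k+j}\le\Pr(|Z_n-x-j|\le1)\le Cn^{-1/2}.
\]
If $\kappa=1$ we gain another factor $n^{-1/2}$. Indeed $\rho_nR_{k+j}\le\int\hat\chi(u)e^{-iu(k+j)}\rho_n^{1+iu}du$, and the map $X\mapsto\sum_ke^{-iuk}Q_kXQ_k$ contracts $\|\cdot\|_2$. By~\eqref{eq:dec2}, $a_j\le\int|\hat\chi(u)|e^{-cnu^2}du\le Cn^{-1/2}$. In both cases
\[
M\|\Xi_j\|_2^2\le CMe^{-x}n^{-(1+\kappa)/2}=Cn^{-1/2}.
\]
The function $Y\mapsto\|\Delta(Y\omega^{-1/2}Y^\dagger)\|_2^{1/2}=(\sum_b\|P_bY\omega^{-1/4}\|_4^4)^{1/4}$ is a seminorm. Summing it over the $\xi_m$ with~\eqref{eq:layer}, we obtain $M\|\Delta(\tilde\xi\omega^{-1/2}\tilde\xi^\dagger)\|_2^2\le Cn^{-1/2}$. Lemma~\ref{lem:hash}, \eqref{eq:cross} and~\eqref{eq:approx} finish the proof.
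\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
Let $V>0$. By Proposition~\ref{prop:uniform} and~\eqref{eq:BE}, both $1-\E F_f(\rho_n^{1/2})$ and $1-F_n(M)$ equal $\Phi((x-nD)/\sqrt{nV})+O(n^{-1/2})$. The function $\Phi^{-1}$ is Lipschitz near $\ve^2$, so both ends of~\eqref{eq:sandwich} have the stated expansion.

Let $V=0$. Then $\sigma\Pi_r=e^{-D}r\Pi_r$ for every $r>0$. So these eigenspaces lie in distinct eigenspaces of $\sigma$, and $\kappa=0$. Also $\rho\le e^D\sigma$, which gives $F_n(M)\le e^{nD}/M$. Finally $\Delta(\rho^{1/2})=e^{-D/2}\sigma^{1/2}$, so Lemma~\ref{lem:hash} with $\tilde\xi=\xi=\rho_n^{1/2}$ gives $\E F_f(\rho_n^{1/2})\ge1-4Me^{-nD}$. Both ends of~\eqref{eq:sandwich} are $nD+O(1)$.
\end{proof}

\section{Relation between the classes of incoherent operations}\label{sec:equiv}

In this section and the next, $A$ is trivial and $\rho$ is a nondiagonal state of full rank in dimension $d$. Thus $0<D<\log d$ and $\kappa=1$.

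\begin{theorem}[Equivalence with vanishing loss]\label{thm:equiv}
For every nondiagonal full-rank state $\rho$, every $\ve\in(0,1)$ and every $\cO\in\{\mathrm{MIO},\mathrm{DIO},\mathrm{IO},\mathrm{DIIO}\}$,
\[
C^\ve_{d,\cO}(\rho^{\ox n})=\ell^\ve_\cO(\rho^{\ox n})=\log M_*-O(n^{-1/4}).
\]
In particular, the ratio of the optimal output dimensions of any two classes tends to one.
\end{theorem}

The proof has two parts. We first find a nearly optimal test that is dominated by a matrix with well spread entries. We then realize any such test in DIIO.

\begin{lemma}\label{lem:spread}
There are $c,\delta>0$ with the following property. For large $n$ and $e^{-n(D+\delta)}\le q\le1$, there are a test $W$ and a matrix $G$ such that $\tr\rho_nW\ge F_n(1/q)-e^{-cn}$ and
\begin{equation}\label{eq:spread}
\Delta(W)\le q,\qquad W\le G,\qquad \max_b\sum_{b'}|G_{bb'}|^3\le q^2e^{-cn}.
\end{equation}
\end{lemma}

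\begin{proposition}\label{prop:IO}
Fix $c>0$ and $d$, and let $n$ be large. Suppose that a test $W$ on $\mathbb C^{d^n}$ satisfies~\eqref{eq:spread} with $d^{-n}\le q\le e^{-cn}$. Let $M\ge2$ be an integer with $\eta:=1-qM\ge1/n$. Then there is $\Lambda\in\mathrm{DIIO}$ with
\[
\Lambda^\dagger(\Psi_M)\ge W-\frac C{\eta n}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
By Proposition~\ref{prop:uniform} and~\eqref{eq:BE}, there is a constant $K>1$ with $F_n(M_*/K)\ge1-\ve^2+n^{-1/2}$ for large $n$. The value $F_n(M)$ is concave in $1/M$. Hence
\[
F_n\big(M_*/(1+s)\big)\ge1-\ve^2+\frac s{K\sqrt n}\qquad(0\le s\le K-1).
\]
Take $s=C_1n^{-1/4}$, $q=(1+s)/M_*$ and $M=\lfloor(1-n^{-1/4})/q\rfloor$. Since $\log M_*=nD+O(\sqrt n)$, Lemma~\ref{lem:spread} and Proposition~\ref{prop:IO} apply. Together they lose at most $Cn^{-3/4}$ in overlap with $\Psi_M$. For $C_1$ large this is less than $s/(K\sqrt n)$, so $C^\ve_{d,\mathrm{DIIO}}\ge\log M$. Every class contains DIIO, and~\eqref{eq:sandwich} gives the upper bound.
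\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $W_*$ be a permutation invariant optimizer for $F_n(1/q)$. With $S$ the entropy, put $R=\{\rho_n\ge e^{-n(S(\rho)+\delta)}\}$. Let $\Pi$ project onto the Schur--Weyl blocks in which $R\ne0$. Let $Q$ project onto the strings whose type has entropy at least $S(\sigma)-\delta$. Both projectors have probability exponentially close to one in $\rho_n$, and $\Pi$ commutes with $W_*$. So $W=Q\Pi W_*Q$ has the required value and diagonal.

Write $R^U=U^{\ox n}RU^{\dagger\ox n}$ and $\rho^U=U\rho U^\dagger$. The irreducible representations of the unitary group that occur have dimension at most $(n+1)^{d^2}$. By Schur's lemma,
\[
W\le Q\Pi Q\le G:=(n+1)^{d^2}\int QR^UQ\,dU .
\]
By convexity it suffices to bound $\sum_{b'}|R^U_{bb'}|^3$ for each $U$, with $b,b'$ ranging over the strings in $Q$.

Put $\beta=e^{-n(D-2\delta)}$. A string in $Q$ has probability at most $e^{-n(S(\sigma)-\delta)}$ under every i.i.d.\ law. Hence $\sum_{b'}|R^U_{bb'}|^2\le R^U_{bb}\le\beta$. Let $a_b$ be the unit vector proportional to $((\rho^U)^{\ox n})^{1/2}\ket b$. The same probability bound gives
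\[
|R^U_{bb'}|\le\beta|\langle v|a_{b'}\rangle|,\qquad v=e^{-n(S(\rho)+\delta)}R^U\big((\rho^U)^{\ox n}\big)^{-1}a_b,\qquad\|v\|\le1.
\]
Let $r_0>0$ be the least eigenvalue of $\rho$. Positivity of $\rho^U-r_0$ shows that $|\langle a_{b'}|a_{b''}\rangle|\le(1-r_0)^h$ for strings at Hamming distance $h$. Fix $\alpha>0$ and put $\tau^2=2(1-r_0)^{\alpha n}$. We take $\alpha$ so small that both $\tau^{-2}$ and the size of a Hamming ball of radius $\alpha n$ are at most $e^{nD/4}$.

Suppose that $N$ strings satisfy $|\langle v|a_{b'}\rangle|>\tau$. Summing their vectors with suitable phases and applying Cauchy--Schwarz gives $\tau^2N^2\le Ne^{nD/4}+\tau^2N^2/2$. Thus $N\le2e^{nD/2}$, and
\[
q^{-2}\sum_{b'}|R^U_{bb'}|^3\le q^{-2}\beta^2\big(\tau+2\beta e^{nD/2}\big)\le e^{6\delta n}\big(\tau+2e^{-nD/2+2\delta n}\big).
\]
Since $\alpha$ does not depend on $\delta$, this is exponentially small for small $\delta$.
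\end{proof}

To prove the proposition we distribute the coordinates of a Gaussian vector at random among $M$ labels. This creates noise of order one on the range of $W$. We hold back a fraction $\eta$ of the coordinates to cancel that noise. A Gaussian vector with spread covariance can be replaced by a multiple of its largest entries, and this makes the cancellation cheap. The last sampling step is of the kind used in Maurey's empirical method.

\begin{proof}[Proof of Proposition~\ref{prop:IO}]
\emph{Step 1: reduction.} We will construct random vectors $y_1,\dots,y_M$ with disjoint supports such that, with $\bar y=M^{-1}\sum_ly_l$ and $\epsilon=C/(\eta n)$,
\begin{equation}\label{eq:goal}
\frac1M\sum_l\E y_ly_l^\dagger\le1+\epsilon,\qquad \E\bar y\bar y^\dagger\ge W-\epsilon .
\end{equation}
Then $K=(M(1+\epsilon))^{-1/2}\sum_l\ket l\bra{y_l}$ is an incoherent Kraus operator. It satisfies $\E K^\dagger K\le1$ and $\E K^\dagger\Psi_MK\ge W-2\epsilon$. By Carath\'eodory's theorem, finitely many values of $K$ realize the map $\E K(\cdot)K^\dagger$. Complete it to an IO channel with Kraus operators of the form $\ket1\bra v$, and permute the output uniformly at random. The resulting channel $\Lambda$ is in IO and satisfies $\Delta\Lambda(X)=\Lambda\Delta(X)=(\tr X)/M$. So it is in DIIO.

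\smallskip\noindent\emph{Step 2: construction.} Let $w$ be a circular complex Gaussian vector with covariance $W$. Independently, give each $b$ an independent label $f(b)$, equal to each $l\in\{1,\dots,M\}$ with probability $q$ and to $0$ with probability $\eta$. Define the centered diagonal matrices
\[
X_l=\operatorname{diag}\big(q^{-1}\one_{f(b)=l}-1\big),\qquad X_0=\operatorname{diag}\big(\eta^{-1}\one_{f(b)=0}-1\big).
\]
For $l\ge1$ we have
\begin{equation}\label{eq:XWX}
\E X_lWX_l\le1 ,
\end{equation}
and the same holds conditionally on $f(b)=0$ for any single $b$.

The matrix Chernoff bound~\cite{Tro12} concerns a sum of independent positive $N\times N$ matrices of norm at most one, whose mean is at most $1$. It says that the sum has norm above $t\ge1$ with probability at most $N(e/t)^t$. Apply it to $W^{1/2}(1+X_l)W^{1/2}$ with $t=n^2$. The event $\mathcal G$ that $\|W^{1/2}X_lW^{1/2}\|\le n^2$ for all $l\ge1$ then fails with probability at most $e^{-n^2}$.

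With independent standard complex Gaussian vectors $\gamma_l$, put
\[
z_l=\one_{\mathcal G}WX_lw+\sqrt q\,\gamma_l .
\]
Given $f$, these vectors are jointly Gaussian. The covariance $K_l$ of $z_l$ satisfies $q\le K_l\le n^4W+q$. Let $s_{lb}^2=(K_l)_{bb}$. With $\lambda=cn/8$ define
\[
\psi(v)=\frac{e^\lambda}{1+\lambda}\,v\,\one_{|v|^2>\lambda},\qquad u_l(b)=s_{lb}\,\psi\big(z_l(b)/s_{lb}\big),\qquad m_b=\sum_l|u_l(b)|.
\]
For each $b$ with $f(b)=0$ and $m_b>0$, independently select one label $l$ with probability $|u_l(b)|/m_b$. Set $v_l(b)=\eta^{-1}m_bu_l(b)/|u_l(b)|$ for that label. All other entries of the $v_l$ are zero. The conditional mean of $v_l$ is $(1+X_0)u_l$. The vectors
\[
y_l=(1+X_l)w-v_l
\]
have disjoint supports. They decompose as $y_l=w+(1-W)X_lw-e_l-e'_l$, where
\[
e_l=v_l-(1+X_0)u_l,\qquad e'_l=(1+X_0)(u_l-z_l)+X_0z_l+(z_l-WX_lw).
\]

\smallskip\noindent\emph{Step 3: Gaussian identities.} A standard complex Gaussian $\gamma$ satisfies $\E\psi(\gamma)\bar\gamma=1$, $\E|\psi(\gamma)|^2\le e^\lambda$ and $\E|\psi(\gamma)|\le\lambda^{-1/2}$. Let $\gamma,\gamma'$ be jointly circular and standard, with $r=\E\gamma\bar\gamma'$. The orthonormal complex Hermite polynomials~\cite{Ito52} satisfy $\E h_{jk}(\gamma)\overline{h_{j'k'}(\gamma')}=\delta_{jj'}\delta_{kk'}r^j\bar r^k$. The function $\psi(v)-v$ is phase covariant and orthogonal to $v$, so it involves only $h_{k+1,k}$ with $k\ge1$. Consequently
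\begin{align}
\E(\psi(\gamma)-\gamma)\overline{(\psi(\gamma')-\gamma')}&=\sum_{k\ge1}a_kr|r|^{2k},\qquad a_k\ge0,\quad\sum_ka_k\le e^\lambda,\label{eq:herm1}\\
\E|\psi(\gamma)||\psi(\gamma')|&\le\lambda^{-1}+e^\lambda|r|.\label{eq:herm2}
\end{align}

\smallskip\noindent\emph{Step 4: $\E e'_le_l'^\dagger$ is exponentially small in norm.} Entrywise multiplication by a correlation matrix contracts the operator norm. Entrywise products also preserve the order of positive matrices. Put $G'=n^4G+q\ge K_l$. By~\eqref{eq:herm1} and~\eqref{eq:spread}, the covariance of $u_l-z_l$ given $f$ has norm at most
\[
e^\lambda q^{-2}\|K_l\circ K_l\circ\bar K_l\|\le e^\lambda q^{-2}\max_b\sum_{b'}|G'_{bb'}|^3\le8n^{12}e^{\lambda-cn}.
\]
As $\|1+X_0\|\le n$, this settles the first term of $e'_l$. The second moment of the second term is at most $\E X_0(n^4W+q)X_0\le(n^4+1)q/\eta$. That of the third is at most $q+q^{-2}e^{-n^2}$.

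\smallskip\noindent\emph{Step 5: the sampling noise.} Given $f$, $w$ and the $\gamma_l$, the coordinates of $e_l$ are independent and centered. So $M^{-1}\sum_l\E e_le_l^\dagger$ is diagonal, with entries at most $(M\eta^2)^{-1}\E[\one_{f(b)=0}m_b^2]$. By~\eqref{eq:herm2},
\begin{equation}\label{eq:mb}
\E[m_b^2\mid f]\le\Big(\frac M\lambda+e^\lambda\Big)\sum_ls_{lb}^2+e^\lambda\sum_{l\ne l'}\big|\bra bWX_lWX_{l'}W\ket b\big| .
\end{equation}
The conditional form of~\eqref{eq:XWX} gives $\E[s_{lb}^2\mid f(b)=0]\le2q$. The first term of~\eqref{eq:mb} therefore contributes at most $2/(\eta\lambda)+2e^\lambda q/\eta\le C/(\eta n)$.

For the second term, expand the matrix element as $\sum_{i,j}W_{bi}W_{ij}W_{jb}(X_l)_{ii}(X_{l'})_{jj}$. Since $\E|(X_l)_{ii}(X_{l'})_{ii}|\le3$, the terms with $i=j$ have total expected modulus at most $3q^2$. The contributions of distinct unordered pairs $\{i,j\}$ are orthogonal. Put $P=W\circ\bar W$, whose row sums are at most $q$. The sum over $i\ne j$ then has second moment at most
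\[
2q^{-2}\bra bP^3\ket b\le2q^{-1}\sum_i|W_{bi}|^4=2q^{-1}\bra bYW\ket b,\qquad Y=W\circ W\circ\bar W .
\]
By~\eqref{eq:spread}, $\|Y\|\le q^2e^{-cn}$. Also $\|Y\ket b\|^2\le\|Y\|q^3$ and $\|W\ket b\|^2\le q$. So the second moment is at most $2q^2e^{-cn/2}$. The second term of~\eqref{eq:mb} thus contributes at most $C\eta^{-2}e^{\lambda-cn/4}$, which is exponentially small.

\smallskip\noindent\emph{Step 6: conclusion.} The vectors $w$, $(1-W)X_lw$ and $e_l$ are uncorrelated. By~\eqref{eq:XWX}, the second moment of $y_l+e'_l$, averaged over $l$, is at most
\[
W+(1-W)^2+\frac C{\eta n}\le1+\frac C{\eta n}.
\]
The average over $l$ of $y_l+e'_l$ is $w$ plus a vector uncorrelated with $w$, so its second moment is at least $W$. By Step 4 and Cauchy--Schwarz, removing $e'_l$ changes both bounds by an exponentially small amount. This proves~\eqref{eq:goal}.
\end{proof}

\section{Constant order analysis}\label{sec:const}

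Couple $Z$ with Bob's outcome $B$ through the law $\Pr(b,r)=r\bra b\Pi_r\ket b$, so that $Z=\log r-\log\rho_{bb}$. The part of $V$ that remains once $B$ is known is
\[
V_1=\E\operatorname{Var}(Z\mid B)=\tr\rho(\log\rho)^2-\sum_b\frac{\bra b\rho\log\rho\ket b^2}{\rho_{bb}} .
\]
It is positive because $\rho$ is not singular.

\begin{theorem}[Characterization up to $o(1)$]\label{thm:const}
Let $\rho$ have full rank. Assume that $[\rho,\Delta(\rho)]\ne0$ and that $\rho^{iu}$ is not diagonal for any real $u\ne0$. For every $\ve\in(0,1)$ and every $\cO\in\{\mathrm{MIO},\mathrm{DIO},\mathrm{IO},\mathrm{DIIO}\}$,
\[
C^\ve_{d,\cO}(\rho^{\ox n})=\ell^\ve_\cO(\rho^{\ox n})=D_H^{\ve^2}\big(\rho^{\ox n}\|\Delta(\rho)^{\ox n}\big)-c_\ve(\rho)+o(1),
\]
where
\[
c_\ve(\rho)=\frac12\log\frac V{V_1}+\frac12\Big(1-\frac{V_1}V\Big)\Big(\Phi^{-1}(\ve^2)^2-1\Big).
\]
\end{theorem}

\begin{remark}
The last hypothesis holds if some basis vector overlaps three eigenvectors with $\log(r_1/r_2)/\log(r_1/r_3)$ irrational. So the theorem covers almost every state for $d\ge3$. It does not cover qubits, to which Theorems~\ref{thm:third} and~\ref{thm:equiv} still apply.
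\end{remark}

Put $M_0=\exp D_H^{\ve^2}(\rho_n\|\sigma_n)$, $x=\log M_0-\frac12\log n$ and $z=\Phi^{-1}(\ve^2)$. The second order expansion of $D_H$~\cite{TH13,Li14} gives $(x-nD)/\sqrt{nV}\to z$.

Below, $g$ and $h$ are real functions of the type of a string. We view them both as diagonal operators and as random variables depending on $B^n$. Let $\sigma_g=e^{x+g}\sigma_n$. Fix a smooth probability density $\theta$ supported in $[-\alpha,\alpha]$, with $\alpha\le1$; constants may depend on $\theta$. Define
\[
\cH(g)=\int\theta(v)\tr(\rho_n-e^v\sigma_g)_+\,dv,\qquad
\bar Z_n=\E[Z_n\mid B^n],\qquad
\pi=\varphi_{V_1}\Big(\frac{x-\bar Z_n}{\sqrt n}\Big).
\]
The proof depends on how $\cH$ responds to $g$.

\begin{proposition}\label{prop:response}
Under the hypotheses of Theorem~\ref{thm:const}:
\begin{enumerate}
\item[(a)] For fixed $a_0$, we have $\sqrt n\,(\cH(g)-\cH(0))=-\E[g\pi]+o(1)$, uniformly in $|g|\le a_0$.
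\item[(b)] For every $g$ and every $a$ that is not a value of $g$, we have $-\sqrt n\,\frac d{da}\cH(\min\{g,a\})\le C\Pr(g>a)^{1/28}$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
By Theorem~\ref{thm:equiv} it suffices to locate $M_*$. Lagrange duality for~\eqref{eq:sdp} and averaging over permutations give, for fixed real $s$,
\[
F_n(M_0e^{-s})=\inf_g\big\{\tr(\rho_n-\sigma_g)_++n^{-1/2}\E e^{g+s}\big\}.
\]
Restricting to constant $g$ gives the dual of the problem with the single constraint $\tr\sigma_nW\le e^s/M_0$. At $s=0$ that problem has value $1-\ve^2$.

Let $J_s(g)=\sqrt n\,(\cH(g)-\cH(0))+\E e^{g+s}$. Write $I(s)$ for its infimum over all $g$, and $I_0(s)$ for its infimum over constants. Since $\cH(g+\alpha)\le\tr(\rho_n-\sigma_g)_+\le\cH(g-\alpha)$,
\begin{equation}\label{eq:squeeze}
I(s-\alpha)-I_0(\alpha)\le\sqrt n\,\big(F_n(M_0e^{-s})-1+\ve^2\big)\le I(s+\alpha)-I_0(-\alpha).
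\end{equation}

With $p=\Pr(g>a)$, part (b) gives $\frac d{da}J_s(\min\{g,a\})\ge e^{a+s}p-Cp^{1/28}\ge-C_se^{-a/27}$. So clipping $g$ from above at $a_0$ raises $J_s$ by at most $27C_se^{-a_0/27}$. Since $\cH$ is decreasing, clipping from below at $-a_0$ raises it by at most $e^{s-a_0}$. Both operations preserve constant functions. Now apply part (a), minimize, and let $a_0\to\infty$. Since $\pi$ is bounded,
\[
I(s)=\E[\pi(1+s-\log\pi)]+o(1),\qquad I_0(s)=\E\pi\,(1+s-\log\E\pi)+o(1).
\]

By the central limit theorem, $\pi$ converges in law to $\varphi_{V_1}(z\sqrt V-N)$, where $N$ is centered normal with variance $V_2=V-V_1$. Thus $\E\pi\to\varphi_V(z\sqrt V)>0$. Reweighting the law of $N$ by $\varphi_{V_1}(z\sqrt V-N)$ and normalizing gives the normal law with mean $zV_2/\sqrt V$ and variance $V_1V_2/V$. Its relative entropy with respect to the law of $N$ is $c_\ve(\rho)$, also when $V_2=0$. Therefore
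\[
I(s)-I_0(s')\to\varphi_V(z\sqrt V)\,\big(s-s'-c_\ve(\rho)\big).
\]
The middle term of~\eqref{eq:squeeze} is thus eventually positive if $s>c_\ve(\rho)+2\alpha$, and eventually negative if $s<c_\ve(\rho)-2\alpha$. As $\alpha$ is arbitrary, $\log(M_0/M_*)\to c_\ve(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:response}]
Let $K(y)=(1+e^{-y})^{-1}$ and $k=K'$. Note that $k(y)\le e^{-|y|}$ and $k(y+s)\le e^{|s|}k(y)$.

\smallskip\noindent\emph{Step 1: a local limit theorem.} For every Schwartz function $\tilde k$ of integral one,
\begin{equation}\label{eq:llt}
\sup_y\Big|\sqrt m\,\E[\tilde k(Z_m-y)\mid B^m]-\varphi_{V_1}\Big(\frac{y-\bar Z_m}{\sqrt m}\Big)\Big|\to0\quad\text{in }L^2 .
\end{equation}
The argument is the usual one~\cite{Sto65}. Given $B^m$, the summands of $Z_m$ are independent. Their characteristic functions have modulus $|\bra b\rho^{1+iu}\ket b|/\rho_{bb}$. By hypothesis, for each $u\ne0$ this is below one for some $b$. Suppose first that $\tilde k$ has a compactly supported Fourier transform. Fourier inversion and dominated convergence then give~\eqref{eq:llt} along any strings whose types tend to $(\rho_{bb})_b$.

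Fourier inversion applied to $\chi$ also bounds the conditional probability of every unit interval by $Cm^{-1/2}$, provided each $b$ occurs at least $m\rho_{bb}/2$ times. The other strings have exponentially small total probability. This gives convergence in $L^2$. It also extends~\eqref{eq:llt} to all $\tilde k$, by approximation in the norm $\sum_i\sup_{[i,i+1]}|\tilde k|$.

\smallskip\noindent\emph{Step 2: the derivative of $\cH$.} We use the Birman--Schwinger principle. The number of eigenvalues of $e^{-v}\rho_n-\sigma_g$ above $t>0$ equals the number of eigenvalues of $\rho_n^{1/2}(t+\sigma_g)^{-1}\rho_n^{1/2}$ above $e^v$. Hence
\[
\cH(g)=\int_0^\infty\tr\Theta\big(\rho_n^{1/2}(t+\sigma_g)^{-1}\rho_n^{1/2}\big)\,dt,\qquad\Theta(0)=0,\quad\Theta'(y)=\theta(\log y).
\]
Let $L$ be a scale operator that commutes with functions of the type, and let $0\le h\le1$. Differentiate, and substitute $t=e^{L-j}$ on each eigenspace of $L$. This gives
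\begin{equation}\label{eq:deriv}
-\frac d{da}\cH(g+ah)\Big|_{a=0}=\int_{-1}^\infty\tr E_j\mu_j\,dj,\qquad E_j=\theta(\log\omega_j-L+j),
\end{equation}
where
\[
\omega_j=\rho_n^{1/2}K(H-x-g-j)\rho_n^{1/2},\qquad
\mu_j=\rho_n^{1/2}\,h\,k(H-x-g-j)\,\rho_n^{1/2}.
\]
The range $j<-1$ does not contribute because $\omega_j\le e^L$.

Suppose that $g\le a$ everywhere and $g\ge a-a'$ on the support of $h$. Put $y=x+a+j$. Then $\mu_j\le Ce^{a'}\sum_{i\in\mathbb Z}e^{-|i|}\mu(y+i)$ and $\omega(y+i)\le2e^{|i|}\omega_j$. Lemma~\ref{lem:window} and~\eqref{eq:tight} give, for every test $E$,
\begin{equation}\label{eq:soft}
\tr E\mu_j\le Ce^{a'}n^{-1/2}(\tr E\omega_j)^{1/3},\qquad \tr E_j\mu_j\le Ce^{a'}n^{-1/2}e^{-j/6}.
\end{equation}

In the remaining steps, a projective measurement $\{\Pi_i\}$ is coupled with $B^n$ through the law $\bra b\rho_n^{1/2}\Pi_i\rho_n^{1/2}\ket b$. Measuring $(L,\rho_n)$ in this way produces $H$ and $Z_n$. By~\eqref{eq:tight}, they satisfy $H\ge Z_n$ and $\Pr(H-Z_n\ge N)\le Ce^{-N/2}$.

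\smallskip\noindent\emph{Step 3: proof of (b).} Apply Step 2 at the point $\min\{g,a\}$, with $h=\one_{g>a}$ and $a'=0$. Put $p=\E h$. Split $\tr\mu_j$ with the projector $\{\rho_n\le e^{L-N}\}$. Use~\eqref{eq:soft} on this projector, and Cauchy--Schwarz with~\eqref{eq:llt} on its complement:
\[
\tr\mu_j\le Cn^{-1/2}e^{-N/6}+e^N\E[h\,k(Z_n-y)]\le Cn^{-1/2}\big(e^{-N/6}+e^N\sqrt p\big).
\]
The choice $e^N=p^{-3/7}$ gives $Cn^{-1/2}p^{1/14}$. Taking the geometric mean with the second bound in~\eqref{eq:soft}, we get $\tr E_j\mu_j\le Cn^{-1/2}e^{-j/12}p^{1/28}$. Integration over $j$ proves (b).

\smallskip\noindent\emph{Step 4: separating a fraction of the copies.} For (a), it suffices to show that $\sqrt n$ times~\eqref{eq:deriv} equals $\E[h\pi]+o(1)$, uniformly in $|g|\le a_0$ and $0\le h\le1$. Linearity in $h$ and integration along the segment from $0$ to $g$ then give (a). Constants may now depend on $a_0$.

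Fix $\delta\in(0,1/2)$ and let $m=\lfloor\delta n\rfloor$. An index $m$ refers to the first $m$ copies, and a prime to the other $n-m$. Use the scale operator $L=L_m+L'$, with both terms from Lemma~\ref{lem:scale}(c). Then $H=H_m+H'$ has independent terms. Put
\[
\tilde\omega=\rho_m\ox\omega',\qquad
\omega'=\rho'^{1/2}\Big(\{H'\ge x-mD\}+\sqrt\delta\,\{H'<x-mD\}\Big)\rho'^{1/2},
\]
and $\tilde E_j=\theta(\log\tilde\omega-L+j)$. We have $\sqrt\delta\,\rho_n\le\tilde\omega\le\rho_n$. Every unit interval has probability at most $Cn^{-1/2}$ for $H'$, and $\E|H_m-mD|\le C\sqrt m$. Therefore
\begin{equation}\label{eq:close}
\|\omega_j-\tilde\omega\|_1\le\sqrt\delta+\E\big|K(H-x-g-j)-\one_{H'\ge x-mD}\big|\le C\sqrt\delta+C(1+|j|)n^{-1/2}.
\end{equation}

The function $y\mapsto\theta(2\log y+j)$ has Lipschitz constant at most $Ce^{j/2}$. It keeps this constant on positive matrices in the norm $\|\cdot\|_2$. Apply this on each eigenspace of $L$, together with the Powers--St\o rmer inequality $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1$. We obtain $\tr e^L(E_j-\tilde E_j)^2\le Ce^j\|\omega_j-\tilde\omega\|_1$. By Cauchy--Schwarz and~\eqref{eq:soft},
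\begin{equation}\label{eq:swap}
|\tr(E_j-\tilde E_j)\mu_j|\le Cn^{-1/2}\big(e^j\|\omega_j-\tilde\omega\|_1\big)^{1/6}.
\end{equation}

For large $j$ we bound $\tilde E_j$ on its own. Let $t=\tr\tilde E_j\tilde\omega$, so that $t\le Ce^{-j/2}$ by~\eqref{eq:tight}. For large $n$, the inequality $\omega_j\le\omega_{-1}$ and~\eqref{eq:close} give
\[
\tr\tilde E_j\omega_j\le\min\{t+C\sqrt\delta,\ t/\sqrt\delta\}\le t+C\sqrt t .
\]
Hence $\tr\tilde E_j\mu_j\le Cn^{-1/2}e^{-j/12}$, with $C$ independent of $\delta$. Use~\eqref{eq:swap} for $j\le J$ and the two tail bounds for $j>J$:
\begin{equation}\label{eq:replace}
\limsup_n\ \sup_{g,h}\ \sqrt n\,\Big|\int\tr(E_j-\tilde E_j)\mu_j\,dj\Big|\le C\inf_{J\ge0}\big(e^{J/6}\delta^{1/12}+e^{-J/12}\big).
\end{equation}
The right side tends to zero with $\delta$.

\smallskip\noindent\emph{Step 5: evaluation.} Measure $(\rho_m,L',\omega')$ and put $Z^*=\log\omega'-\log\sigma'$, with $\sigma'$ evaluated at Bob's string. With $\tilde k=\theta*k$,
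\[
\int\tr\tilde E_j\mu_j\,dj=\E\big[h\,\tilde k(Z_m+Z^*-x-g)\big].
\]
The two groups of copies are independent. Conditioning on $(B^n,Z^*)$ and using~\eqref{eq:llt}, we find that $\sqrt n$ times this expression is
\[
\E\Big[h\,\varphi_{\delta V_1}\Big(\frac{x+g-Z^*-\bar Z_m}{\sqrt n}\Big)\Big]+o(1).
\]
For fixed $\delta$, the function $\varphi_{\delta V_1}$ is Lipschitz. The difference $H'-Z^*\ge0$ has bounded mean, by~\eqref{eq:tight} and $\rho'\le\delta^{-1/2}\omega'$. So we may drop $g$ and replace $Z^*$ by $H'$. The joint law of $(B^n,H')$ is unchanged if we measure $\rho'$ instead of $\omega'$, so we may then replace $H'$ by $Z'$.

Given Bob's string, $(Z'-\bar Z')/\sqrt n$ is asymptotically normal with variance $(1-\delta)V_1$. Since $\varphi_{\delta V_1}*\varphi_{(1-\delta)V_1}=\varphi_{V_1}$, the expression equals $\E[h\pi]+o(1)$, uniformly in $g$ and $h$. Letting $\delta\to0$ in~\eqref{eq:replace} completes the proof.
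\end{proof}

\section{Spectral estimates for a state and its dephasing}\label{sec:spectral}

Schur--Weyl blocks were introduced into hypothesis testing by Hayashi~\cite{Hay02}. The cutoff at the largest eigenvalue of each block, and geometric bounds on square root traces, are used by Grootveld and Wilde~\cite{GW26}. Part (c) of Lemma~\ref{lem:scale} is a version of that device.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
(a) For $r>0$ let $\mathcal K_r$ be the span of the ranges of the operators $P_b\Pi_r$. Singularity says that these spaces are mutually orthogonal. They are invariant under $\rho$ and every $P_b$, hence under $\sigma$, and they span the support of $\sigma$. Let $\hat\rho$ act as $r$ on $\mathcal K_r$. In cases (a) and (b) we have $e^{L-1}\le\rho_n\le e^L$ on the support of $\rho_n$. So $\tr\rho_n^{1/2}e^{L/2}\le\sqrt e$.

(c) Write $\rho_n=\bigoplus_\lambda\rho_\lambda\ox1$. Set $L=\lceil\log\|\rho_\lambda\|\rceil$ on the blocks with $\rho_\lambda\ne0$, and $L=0$ on the others. It suffices to show $\|\rho_\lambda\|^{1/2}\tr\rho_\lambda^{1/2}\le C\tr\rho_\lambda$. For this we may restrict to the support of $\rho$, with eigenvalues $r_1\ge r_2\ge\dots>0$.

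The highest weight vector has eigenvalue $\|\rho_\lambda\|$. The lowering operator $E_{ji}$, $j>i$, multiplies an eigenvalue by $r_j/r_i$. The lowering operators with $r_j=r_i$ generate from the highest weight vector a space of some dimension $N$, so $\tr\rho_\lambda\ge N\|\rho_\lambda\|$. By the Poincar\'e--Birkhoff--Witt theorem, ordered monomials in the other lowering operators, applied to this space, span the representation. Hence
\[
\tr\rho_\lambda^{1/2}\le N\|\rho_\lambda\|^{1/2}\prod_{(i,j):\,r_j<r_i}\big(1-\sqrt{r_j/r_i}\big)^{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
The norm in~\eqref{eq:dec1} is the fidelity between $\rho$ and $\sigma^{iu}\rho\sigma^{-iu}$. Their trace distance is at least $c|u|$ for small $u$, because $[\rho,\log\sigma]\ne0$. The Fuchs--van de Graaf inequality gives~\eqref{eq:dec1}.

For~\eqref{eq:dec2}, put $Y_b=(\rho^{(b)})^{1/2}$ and $U=e^{iu\log\rho}$, with $\log\rho=0$ on the kernel. The polar decomposition of $P_b\rho^{1/2}$ gives $\rho^{1/2}P_b\sigma^{-1/2}P_b\rho^{1/2}=Y_b$. The squared norm therefore equals
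\[
\sum_b\tr Y_bUY_bU^\dagger=1-\frac12\sum_b\|[U,Y_b]\|_2^2=1-\frac{u^2}2\sum_b\|[\log\rho,Y_b]\|_2^2+O(|u|^3).
\]
The last sum is positive exactly when $\rho$ is not singular.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $\nu(y)=\rho_n^{1/2}\chi(H-y)\rho_n^{1/2}\ge\mu(y)$. Since $L$ commutes with $\rho_n$ and $\sigma_n$,
\[
\nu(y)=\int_{-u_0}^{u_0}\hat\chi(u)\,e^{iu(L-y)}\big(\rho^{1/2}\sigma^{-iu}\rho^{1/2}\big)^{\ox n}du .
\]
By~\eqref{eq:dec1}, $\|\nu(y)\|_1\le Cn^{-1/2}$ and $\|\nu(y)-\nu(y+j)\|_1\le Cj/n$ for $j\ge0$. The decay of $\chi$ gives
\[
\sum_{j\ge0}\nu(y+j)\le C\omega(y)+C\sum_{i\ge1}i^{-3}\mu(y-i).
\]
Put $t=\tr E\omega(y)\le1$. Comparing $\nu(y)$ with the average of $\nu(y+j)$ over $0\le j<J$ yields
\[
\tr E\mu(y)\le\frac CJ\big(t+n^{-1/2}\big)+\frac{CJ}n .
\]
For $J=\lceil(nt+\sqrt n)^{1/2}\rceil$ this is at most $Cn^{-1/2}(t^{1/2}+n^{-1/4})$, which proves the claim when $t\ge n^{-3/4}$. For smaller $t$, use $\tr E\mu(y)\le t\le n^{-1/2}t^{1/3}$.
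\end{proof}

\section{Conclusions}

We have determined the logarithmic term of the expansions in~\cite{HFW20} for every state, and shown that incoherent operations add only $O(1)$ to what hashing extracts. For coherent full-rank states the four unassisted classes agree up to a vanishing term. For generic states in dimension at least three, their common yield is the hypothesis testing relative entropy minus an explicit constant, up to $o(1)$.

Theorem~\ref{thm:const} reduces distillation to binary hypothesis testing; we do not evaluate the constant term of $D_H$ itself. Lattice cases, including qubits, need a separate analysis, and so does Theorem~\ref{thm:equiv} for rank-deficient states. We also do not know whether the best hash function alone attains the optimal constant. The protocol of Section~\ref{sec:equiv} uses a different partition for each Kraus operator.

{\small
\noindent Entry [TH13] should read: M.~Tomamichel and M.~Hayashi, A hierarchy of information quantities for finite block length analysis of quantum tasks.}

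\end{document}
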